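\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Paff}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Optimal trees for Geometric Multi-Resolution Analysis]{Optimal Trees for Geometric Multi-Resolution Analysis: Dimension-Free Constants and Exact Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

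\begin{abstract}
A Geometric Multi-Resolution Analysis (GMRA) approximates a $d$-dimensional manifold $\M\subset\R^D$ by the principal planes of a tree of cells. For $\mathcal C^2$ manifolds, Allard, Chen and Maggioni bounded the error at scale $j$ by $2^{-2j}$ times the supremum of a curvature $\kappa$. We construct a tree, asymptotically with no more cells, for which this supremum is replaced by the $L^{d/2}$ mean of an explicit curvature $\kappa_*\le7\kappa$. We show that no tree does better in Hausdorff distance. The two bounds differ by an absolute factor, independent of $d$, $D$ and $\M$. The gain over $\kappa$ is unbounded in each dimension $d\ge2$, and is of order $\sqrt d$ even on the standard flat torus. For smooth graphs on which $\kappa_*$ vanishes identically the exponent $2$ itself improves, and we determine the optimal exponent for every smooth graph over a convex body.
\end{abstract}

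\maketitle

\section{Introduction}

We determine how accurately a Geometric Multi-Resolution Analysis with a given number of cells can approximate a given $d$-dimensional manifold $\M\subset\R^D$. A GMRA, introduced by Allard, Chen and Maggioni \cite{ACM}, splits $\M$ along a tree and replaces each cell by its principal $d$-plane. Their main result \cite[Theorem 2.3]{ACM} bounds the error at scale $j$, on a $\mathcal C^2$ manifold, by
\begin{equation}\label{e:ACM}
\|\kappa\|_\infty\,2^{-2j}+o(2^{-2j}),\qquad \kappa=\min(\kappa_1,\kappa_2),
\end{equation}
where $\kappa_1,\kappa_2$ are two norms of the second fundamental form. The constant matters: dividing it by $\lambda$ divides the size of the dictionary needed for a given precision by $\lambda^{d/2}$. The search for the right constant meets three lines of work: (a) the analysis of GMRA; (b) optimal polyhedral and finite element approximation; (c) high-dimensional convexity and matrix discrepancy.

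{\bf Analysis of GMRA}. Maggioni, Minsker and Strawn \cite{MMS} proved non-asymptotic and finite-sample versions of \eqref{e:ACM}, with constants depending on $d$ and on the reach of $\M$. Liao and Maggioni \cite{LM} adapted the size of the cells to the local regularity by pruning a fixed tree. Neither work optimizes the shape of the cells. Faster rates on smoother manifolds are available if planes are replaced by polynomial patches \cite{AL}. Here we keep the planes.

{\bf Polyhedral and finite element approximation}. For convex hypersurfaces, the asymptotically best Hausdorff approximation by polytopes is governed by the integral of the square root of the Gauss curvature \cite{FT,Sch,Gru}. The same integral appears for other hypersurfaces in the work of Clarkson \cite{Cla}, and in that of Canas, Poggio and Rosasco on $k$-flats \cite{CPR}. In higher codimension the bound in \cite{CPR} uses instead the operator norm of the second fundamental form. See also \cite{dL} for meshes in higher codimension, and \cite{VW}, where the optimal constant for triangulations is shown not to be intrinsic.

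For functions, the theory of anisotropic finite elements \cite{CSX,Mir,CM} expresses the optimal error through a \emph{shape function}, the least error of a polynomial on an element of unit volume. We borrow this idea, together with the principle of equidistributing the error. We know of no earlier formula for the optimal constant that holds in every codimension and is sharp uniformly in the dimension.

{\bf High-dimensional convexity and matrix discrepancy}. Minimizing the norm of a tensor over volume-preserving changes of variables underlies Gurvits's capacity \cite{Gur} and Gressman's affine measure \cite{Gre}. Our curvature $\kappa_*$ is of this kind. All norms give the same result up to factors depending on $d$, and the difficulty is to find one for which no such factor appears. We use Pisier's regular ellipsoids \cite{Pis} for the lower bound. For the upper bound we use the small-ball inequality from Akbas and Sra's recent proof of the Matrix Spencer conjecture \cite{AS} (see also \cite{BK}).

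In this paper we show that the optimal constant is, up to an absolute factor, the $L^{d/2}$ mean of $\kappa_*$. It is attained at all fine scales by a single dyadic tree with ordinary principal planes, so the geometric wavelets and transforms of \cite{ACM} apply unchanged. On manifolds with boundary $\kappa_*$ may vanish identically. For smooth graphs we then find the optimal exponent, which exceeds $2$ by a definite amount.

Sec.~\ref{s:gmra} fixes the setting and states the main theorem. Sec.~\ref{s:trees} constructs the trees, and Sec.~\ref{s:examples} gives examples. Sec.~\ref{s:variations} treats the exponent, and Sec.~\ref{s:future} lists what remains open. The proofs are in the Appendix.

\section{Geometric Multi-Resolution Analyses and their accuracy}\label{s:gmra}

Let $\M\subset\R^D$ be a compact connected $\mathcal C^2$ submanifold of dimension $d$, with $1\le d<D$. Except in Sec.~\ref{s:variations}, $\M$ has no boundary. Let $\mu$ be a probability measure on $\M$ whose density with respect to volume is bounded above and below by positive constants. This is what the condition $\mu(C_{j,k})\sim2^{-dj}$ in \cite[Definition 2.1]{ACM} amounts to. We write $B$ for the unit ball of $\R^d$ and $\omega_d$ for its volume, and recall that $4\le d\,\omega_d^{2/d}\le2\pi e$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

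\subsection{Tree decomposition}

\begin{defn}
A {\bf tree} on $\M$ consists, for each $j\ge0$, of finitely many disjoint nonempty open cells $C_{j,k}$, $1\le k\le N_j$. They cover $\M$ up to a null set, and each cell at scale $j+1$ lies in a cell at scale $j$. The tree is {\bf dyadic} if there are $\gamma_1,\gamma_2>0$ such that each $C_{j,k}$ contains a geodesic ball of radius $\gamma_12^{-j}$ and lies in the concentric ball of radius $\gamma_22^{-j}$.
\end{defn}

Dyadic trees are the tree decompositions of \cite{ACM}, where the index $j$ is shifted so that $\gamma_2=1$. With that normalization, comparing volumes gives $N_j\ge(1-o(1))N_j^*$, where
\[
N_j^*:=\vol(\M)\,2^{dj}/\omega_d .
\]
To compare trees at equal cost, we will allow ourselves only $N^*_j$ cells at scale $j$.

\subsection{Local planes and measures of approximation error}

For a cell $U$, let $\Paff_U$ be the orthogonal projection onto an affine $d$-plane minimizing $\int_U|z-\Paff_Uz|^2d\mu(z)$. The GMRA approximation is $P_{\M_j}(z)=\Paff_{C_{j,k}}z$ for $z\in C_{j,k}$. We measure its error in both directions:
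\[
e(U):=\max\Big\{\sup_{z\in U}|z-\Paff_Uz|,\ \sup_{z\in\conv\Paff_U(U)}\dist(z,\M)\Big\},\qquad \Err_j:=\max_k e(C_{j,k}).
\]
For every cell and every $0<p\le\infty$, the number $\Err_j$ dominates the normalized $L^p$ norm of $z-P_{\M_j}(z)$ on that cell, which is the quantity estimated in \cite{ACM}. It also dominates the Hausdorff distance $d_H(\M,\widehat\M_j)$, where
\[
\widehat\M_j:=\bigcup\nolimits_k\conv P_{\M_j}(C_{j,k}).
\]
The second direction enters the lower bounds, because planes can pass near $\M$ without resembling it. For instance, $N$ parallel hyperplanes come within $O(1/N)$ of all points of a hypersurface, whatever its curvature.

\subsection{An affine notion of curvature}

Let $H=(H_1,\dots,H_m):\R^d\times\R^d\to\R^m$ be symmetric and bilinear, and put $H_w=\sum_lw_lH_l$. For a positive definite $d\times d$ matrix $\Sigma$ let
\[
F_1(\Sigma)=\sum_l\tr(H_l\Sigma H_l\Sigma),\qquad F_2(\Sigma)=\max_{|w|=1}\tr(H_w\Sigma H_w\Sigma).
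\]
Both are nondecreasing in the semidefinite order.

\begin{defn}
We set
\begin{equation}\label{e:kstar}
\kappa_*(H):=\inf_{\Sigma\succ0}\ (\det\Sigma)^{-1/d}\max\Big\{\frac{F_1(\Sigma)^{1/2}}{d},\ \frac{F_2(\Sigma)^{1/2}}{\sqrt d}\Big\}.
\end{equation}
If $H(x)$ is the second fundamental form of $\M$ at $x$, we write $\kappa_*(x)=\kappa_*(H(x))$ and
\[
\bar\kappa:=\Big(\frac1{\vol(\M)}\int_\M\kappa_*^{d/2}\,d\vol\Big)^{2/d}.
\]
\end{defn}

As an infimum of continuous functions, $\kappa_*$ is upper semicontinuous. Writing $H\circ A=H(A\,\cdot,A\,\cdot)$ for invertible $A$, we have
\begin{equation}\label{e:inv}
\kappa_*(H\circ A)=|\det A|^{2/d}\kappa_*(H),\qquad \kappa_*(H)\ge\max_{|w|=1}|\det H_w|^{1/d}.
\end{equation}
The inequality is the arithmetic-geometric mean inequality applied to $F_2$. The curvatures in \eqref{e:ACM} are
\[
\kappa_1=\tfrac12\max_{|w|=1}\|H_w\|,\qquad
\kappa_2^2=\frac{d(d+1)}{4(d+2)(d+4)}\max_{|w|=1}\Big[\|H_w\|_F^2-\frac{(\tr H_w)^2}{d+2}\Big].
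\]
In \cite{ACM} the maximum in $\kappa_1$ is written over a normal frame. We take it over all unit normals, so that it does not depend on the frame.

\subsection{Approximation for manifolds}

\begin{thm}\label{t:main}
There are absolute constants $c,C>0$ such that, for all $d,D,\M,\mu$ as above, the following hold.
\begin{itemize}
\item[(i)] There is a dyadic tree whose GMRA satisfies, for all large $j$,
\[
N_j\le N_j^*\qquad\text{and}\qquad \Err_j\le C\,\bar\kappa\,2^{-2j}.
\]
\item[(ii)] Every dyadic tree with $N_j\le N_j^*$ for large $j$ satisfies, for all large $j$,
\[
\Err_j\ge d_H(\M,\widehat\M_j)\ge c\,\bar\kappa\,2^{-2j}.
\]
More generally, let $N\to\infty$ along any sequence, and let $S_N$ be a union of $N$ convex sets of diameter $O(N^{-1/d})$. Then, eventually,
\[
d_H(\M,S_N)\ge c\,\bar\kappa\,\Big(\frac{\vol(\M)}{\omega_dN}\Big)^{2/d}.
\]
\item[(iii)] At every point $\kappa_*\le\min(2\kappa_1,7\kappa_2)$, and $0<\bar\kappa\le7\|\kappa\|_\infty$.
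\end{itemize}
\end{thm}

By (iii), the bound in (i) is never worse than \eqref{e:ACM} by more than an absolute factor. By (ii), it cannot be improved by more than an absolute factor on any manifold. Note that $c$ does not depend on $\gamma_1,\gamma_2$. Consequently, as $\eps\to0$, the number of cells that a best dyadic tree needs for precision $\eps$ is
\[
e^{O(d)}\,\omega_d^{-1}\,\eps^{-d/2}\int_\M\kappa_*^{d/2}\,d\vol .
\]
The wavelet terms $P_{\M_{j+1}}-P_{\M_j}$ are bounded by $\Err_j+\Err_{j+1}$, and so obey the estimate in (i) as well.

The preprint \cite{AS} is used only in (i). Without it, the same proof gives (i) with an extra factor $\sqrt{\log(2d)}$.

\section{Construction of the trees}\label{s:trees}

There are three steps. We find a large convex body on which $H$ is small, place in it a symmetric tile that splits into $2^d$ half-size copies of itself, and assemble such tiles on $\M$.

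\subsection{Flat convex bodies}

For a convex body $K=-K$ in $\R^d$ let $h_H(K)=\sup_{u,v\in K}|H(u,v)|$. Define the shape function
\[
\sigma(H):=\inf_K\frac{h_H(K)}{\vol(K)^{2/d}} .
\]
Like $\kappa_*$, it is upper semicontinuous and satisfies $\sigma(H\circ A)=|\det A|^{2/d}\sigma(H)$. The following estimate is the core of the paper.

\begin{prop}\label{p:shape}
For all $d$, $m$ and $H$, we have $c\,d\,\kappa_*(H)\le\sigma(H)\le C\,d\,\kappa_*(H)$.
\end{prop}

Put $\|\sigma\|=\big(\int_\M\sigma(H(x))^{d/2}d\vol\big)^{2/d}$. The proposition gives
\begin{equation}\label{e:norms}
c\,\bar\kappa\le\big(\omega_d/\vol(\M)\big)^{2/d}\,\|\sigma\|\le C\,\bar\kappa .
\end{equation}

\subsection{Symmetric self-similar tiles}

\begin{lem}\label{l:tile}
For every convex body $K=-K$ in $\R^d$ there are a set $\mathcal D\subset\mathbb Q^d$ of $2^d$ points and a compact set $T=-T\subset K$ such that
\[
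2T=\bigcup_{a\in\mathcal D}(a+T),\qquad \vol(T)\ge6^{-d}\vol(K).
\]
The sets $a+T$ have disjoint interiors, and $T$ has nonempty interior and null boundary.
\end{lem}

Self-similarity makes the partitions nested. Symmetry makes the quadratic part of $\M$ uncorrelated with the tangential coordinates. The principal plane is then parallel to the tangent plane to leading order, and no factor depending on $d$ is lost in passing from $L^2$ to $L^\infty$.

\subsection{Assembling the tree}\label{s:assemble}

The parameters are $\tau,\delta>0$ and integers $L,j_0$. They are chosen in the Appendix.

\begin{itemize}
\item[1.] Triangulate $\M$ by $\mathcal C^1$ embeddings $\phi_i:\Delta_i\to\M$ of simplices $\Delta_i\subset\R^d$ with rational vertices \cite{Wh}. For $y\in\Delta_i$ put $H^y=H(\phi_i(y))\circ\nabla\phi_i(y)$. We show in the Appendix that, after subdivision, there are symmetric convex bodies $K_i$ of volume $1$ and numbers $b_i>0$ with
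\begin{equation}\label{e:bi}
h_{H^y}(K_i)\le b_i\quad(y\in\Delta_i),\qquad \sum_ib_i^{d/2}\vol(\Delta_i)\le(2\|\sigma\|)^{d/2}.
\end{equation}

\item[2.] Choose a rational $s_i>0$ with $\tau/2\le s_i^2b_i\le\tau$. Let $T_i$ be the tile that Lemma \ref{l:tile} gives for $s_iK_i$.

\item[3.] Choose $n\ge0$ and $p\in\mathbb Q^d$ with $\Delta_i\subset p+2^nT_i$. Subdivide this set repeatedly, obtaining \emph{tiles of depth $j$} of the form $y+2^{-j}T_i$. A \emph{piece} of depth $j$ is a nonempty intersection of the interior of such a tile with the interior of $\Delta_i$.

\item[4.] Let $\psi$ be the density on $\Delta_i$ of the pull-back of $\mu$, and $\psi_V$ its average on a piece $V$. Call $V$ \emph{good} if its tile lies in $\Delta_i$ and $\int_V|\psi-\psi_V|\le\delta\int_V\psi$. Otherwise call it \emph{bad}.

\item[5.] For $j\ge j_0$, start from the pieces of depth $j$ and subdivide the bad ones repeatedly, stopping at a good piece or at depth $j+L$. The images under the $\phi_i$ of the resulting pieces are the cells at scale $j$. For $j<j_0$ the only cell is $\M$.
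\end{itemize}

\section{Examples}\label{s:examples}

\subsection{Hypersurfaces}
If $m=1$, then $\kappa_*=|\det H|^{1/d}$. Indeed, \eqref{e:inv} gives one inequality, and $\Sigma=((H^2)^{1/2}+tI)^{-1}$ with $t\downarrow0$ gives the other. So $\int\kappa_*^{d/2}$ is the classical integral of the square root of the absolute Gauss curvature. Here the second term in \eqref{e:kstar} is $\sqrt d$ times the first.

\subsection{Flat tori}
For a product of circles of radii $R_1,\dots,R_d$ in $\R^{2d}$ we have $H_l=R_l^{-1}e_le_l^T$. When all radii equal $1$, we have $F_1(I)=d$, $F_2(I)=1$ and $F_2(\Sigma)\ge\max_l\Sigma_{ll}^2\ge(\det\Sigma)^{2/d}$. With \eqref{e:inv} this gives, for all radii,
\[
\bar\kappa=\frac1{\sqrt d\,(R_1\cdots R_d)^{1/d}},\qquad\text{whereas}\qquad \kappa\ge\frac1{7\min_lR_l}.
\]
The ratio $\kappa/\bar\kappa$ is unbounded already for $d=2$. The torus is homogeneous, so none of this gain comes from varying the size of the cells. For equal radii, the bound on the number of cells is divided by $e^{O(d)}d^{d/4}$.

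\subsection{Maximal codimension}
For the Veronese form $H(u,v)=\frac12(uv^T+vu^T)$ we have $F_1(\Sigma)\ge\frac12(\tr\Sigma)^2$ and $F_2(I)=1$. Hence $\kappa_*\ge2^{-1/2}$, while the second term alone would give at most $d^{-1/2}$. So neither term in \eqref{e:kstar} can be dropped.

\section{Variations: beyond the exponent two}\label{s:variations}

If $\M$ has a boundary, $\kappa_*$ may vanish identically, as it does on the Swiss roll. The exponent can then be improved by letting the cells become more elongated as $j$ grows.

In this section $\M$ is the graph over a convex body $\Omega\subset\R^d$ of a map $f$ that is $\mathcal C^\infty$ near $\Omega$ and not affine on $\Omega$. Fix $x\in\Omega$ and a basis of $\R^d$, and take partial derivatives along that basis. Call $a\in[0,\infty)^d$ \emph{admissible} if
\[
\langle a,\beta\rangle\ge1\quad\text{for every multi-index $\beta$ with $|\beta|\ge2$ and $\partial^\beta f(x)\ne0$}.
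\]
Let $\theta(x)$ be the infimum of $\sum_ia_i$ over all bases and admissible weights, and let $\theta=\sup_{x\in\Omega}\theta(x)$. This is a Newton polyhedron exponent, of the same kind as Derksen's $G$-stable rank \cite{Der}.

Taking all $a_i=\frac12$ gives $\theta\le d/2$. If a linear combination of the Hessians at some point has rank $r$, then $\theta\ge r/2$: in any basis, add the constraints along a nonzero term of a nonzero $r\times r$ minor. In particular $\theta\ge\frac12$.

\begin{thm}\label{t:exp}
For such a graph the following hold.
\begin{itemize}
\item[(i)] For every $\theta'>\theta$ there is a tree, whose cells are graphs over convex sets, with $N_j\le2^{dj}$ and $\Err_j=O(2^{-dj/\theta'})$.
\item[(ii)] For $0<\theta'<\theta$ and all large $N$, every union $S$ of $N$ convex sets satisfies $d_H(\M,S)\ge N^{-1/\theta'}$.
\item[(iii)] If $\kappa_*>0$ somewhere, then $\theta=d/2$. Otherwise $\theta\le d/2-1/6$.
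\end{itemize}
\end{thm}

The optimal exponent is therefore $d/\theta$, and it is either $2$ or at least $6d/(3d-1)$. For a cylinder over a plane curve $\theta=\frac12$, so on pieces of the Swiss roll the exponent is $4$. For $f(u,v)=uv^T$ with $u\in\R^p$ and $v\in\R^q$, the Hessians have no common kernel, and yet $\theta=\min(p,q)$. To see this, put weight $1$ on the smaller group of variables and $0$ on the other, and use the rank bound.

The proof of (i) is an induction on scales with affine rescaling, a device familiar from decoupling theory (see e.g.\ \cite{GMO}).

\section{Future work}\label{s:future}

\begin{itemize}
\item \textbf{Effective versions}. Like \eqref{e:ACM}, Theorem \ref{t:main} is asymptotic in $j$. Its absolute constants are large, and the tree is built from $\M$ and $\mu$ rather than from samples.
\item \textbf{Other classes and norms}. We do not improve the estimate of \cite{ACM} for $\mathcal C^{1+\alpha}$ manifolds with $\alpha<1$. Nor do we claim that $\bar\kappa$ is optimal for the one-sided $L^2$ error.
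\item \textbf{Long cells}. We do not know whether the diameter condition in Theorem \ref{t:main}(ii) can be removed while keeping $c$ absolute.
\end{itemize}

\section{Appendix}

We use the following two results. Here $\mathcal N(K,K')$ is the least number of translates of $K'$ covering $K$, and $K^\circ$ is the polar of $K$.

\begin{thm}[{Pisier \cite[Chapter 7]{Pis}}]\label{t:pisier}
There is an absolute constant $C_0$ such that every symmetric convex body in $\R^d$ has an invertible linear image $K$ with
\[
\max\{\mathcal N(K,tB),\ \mathcal N(B,tK),\ \mathcal N(K^\circ,tB)\}\le e^{C_0d/t}\qquad\text{for all }t\ge1.
\]
\end{thm}

\begin{thm}[{Akbas and Sra \cite[Theorem 1.4]{AS}}]\label{t:AS}
If $X$ is a symmetric $n\times n$ matrix with centered, jointly Gaussian entries and $\E X^2\preceq I$, then $\Pr(\|X\|<4)\ge e^{-3n}$.
\end{thm}

We need a rectangular form of the latter in which the number of rows plays no role.

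\begin{lem}\label{l:rect}
If $X$ is a centered Gaussian $m\times d$ matrix with $\E X^TX\preceq I$ and $\E XX^T\preceq I$, then $\Pr(\|X\|\le6)\ge e^{-6d}$.
\end{lem}

\begin{proof}
Add zero rows so that $m=nd$, and rotate so that $\E XX^T=\diag(v_1,\dots,v_m)$ with $1\ge v_1\ge\dots\ge v_m$. Note that $\sum v_i\le d$. Let $R$ shift the coordinates of $\R^m$ cyclically by $d$. From independent copies $X_i$ of $X$ form the $m\times m$ matrix $W=[RX_1,\dots,R^nX_n]$.

The matrix $\E W^TW$ is block diagonal and at most $I$. The matrix $\E WW^T$ is diagonal, with entries $v_a+v_{a+d}+v_{a+2d}+\cdots$, where $1\le a\le d$. Each term after the first is at most the average of the preceding block of $d$ values, so these entries are at most $2$. Apply Theorem \ref{t:AS} to $2^{-1/2}\left(\begin{smallmatrix}0&W\\W^T&0\end{smallmatrix}\right)$. Since $\|X_i\|\le\|W\|$ for every $i$,
\[
\Pr(\|X\|\le6)^n\ge\Pr(\|W\|<4\sqrt2)\ge e^{-6nd}.\qedhere
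\]
\end{proof}

In the application below we may restrict to the span of the values of $H$, so that $m\le d^2$. The classical bound $\E\|X\|\le\sqrt{2\log(m+d)}$ \cite[Theorem 4.1.1]{Tro} and Markov's inequality then give the lemma with $C\sqrt{\log(2d)}$ in place of $6$. This justifies the last remark of Sec.~\ref{s:gmra}.

\begin{proof}[Proof of Proposition \ref{p:shape}]
\emph{Upper bound.} Let $t>\kappa_*(H)$. After a volume-preserving change of variables we have $\sum_l\|H_l\|_F^2\le d^2t^2$, and $\|H_w\|_F^2\le dt^2$ for $|w|=1$. Put
\[
S=\sum_lH_l^2,\qquad A=\Big(I+\frac{S}{dt^2}\Big)^{-1/2},\qquad H'=H\circ A.
\]
Then $A\preceq I$, and $\det A\ge2^{-d/2}$ because $\tr A^{-2}\le2d$. Moreover,
\[
\sum_l(H_l')^2\preceq ASA\preceq dt^2I,\qquad \|H_w'\|_F^2\le dt^2\quad(|w|=1).
\]
Let $g$ be a standard Gaussian vector in $\R^d$. These two inequalities say that the matrix $X=H'(g,\cdot)/(t\sqrt d)$ satisfies the hypotheses of Lemma \ref{l:rect}. Also $\Pr(|g|>5\sqrt d)\le e^{-8d}$ by Gaussian concentration. So the symmetric convex body
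\[
K=\{u:\ \|H'(u,\cdot)\|\le6t\sqrt d,\ |u|\le5\sqrt d\}
\]
has Gaussian measure, and hence volume, at least $e^{-6d}-e^{-8d}\ge e^{-7d}$. Now $h_H(AK)=h_{H'}(K)\le30dt$ and $\vol(AK)^{2/d}\ge e^{-14}/2$. Hence $\sigma(H)\le Cdt$.

\smallskip
\emph{Lower bound.} Let $H\neq0$ and let $K$ be a symmetric convex body. The desired inequality $h_H(K)\ge c\,d\,\kappa_*(H)\vol(K)^{2/d}$ is invariant under linear changes of variables and under scaling of $H$. We may therefore assume that $K$ is as in Theorem \ref{t:pisier} and that $h_H(K)=1$. Then $\vol(K)^{2/d}\le e^{2C_0}\omega_d^{2/d}\le C/d$, so it suffices to show that $\kappa_*(H)\le C$.

We will find $\Sigma_1,\Sigma_2\succ0$ with
\begin{equation}\label{e:two}
F_1(\Sigma_1)\le d^2,\qquad F_2(\Sigma_2)\le d,\qquad \tr\Sigma_i\le d,\qquad\det\Sigma_i\ge c^d.
\end{equation}
This is enough. The matrix $(\Sigma_1^{-1}+\Sigma_2^{-1})^{-1}$ lies below both $\Sigma_i$. Its determinant is $\det\Sigma_1\det\Sigma_2/\det(\Sigma_1+\Sigma_2)\ge(c^2/2)^d$. Using it in \eqref{e:kstar} gives $\kappa_*(H)\le C$.

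\emph{The matrix $\Sigma_1$.} By Brunn--Minkowski, $\vol(B\cap(x+K))\le\vol(B\cap K)$ for all $x$. Hence $\vol(B\cap K)\ge e^{-C_0d}\omega_d$. Let $u,u'$ be independent and uniform in $B\cap K$, and put $\Sigma_1=d\,\E uu^T$. Then $\tr\Sigma_1\le d$ and $F_1(\Sigma_1)=d^2\,\E|H(u,u')|^2\le d^2$. Since $\E\,u^T\Sigma_1^{-1}u=1$, at least half of $B\cap K$ lies in the ellipsoid $\{u^T\Sigma_1^{-1}u\le2\}$. This ellipsoid has volume $2^{d/2}\omega_d(\det\Sigma_1)^{1/2}$, so $\det\Sigma_1\ge c^d$.

\emph{Singular values of $H_w$.} Write $s_1\ge s_2\ge\cdots$ for singular values. For $|w|=1$ we have $H_wK\subset K^\circ$, so $H_wB$ is covered by $e^{2C_0d/t}$ balls of radius $t^2$. Project onto the top $k$ singular directions and compare volumes. This gives $(s_k(H_w)/t^2)^k\le e^{2C_0d/t}$. Taking $t=d/k$, we get
\begin{equation}\label{e:sk}
s_k(H_w)\le C\,|w|\,(d/k)^2\qquad(w\in\R^m,\ 1\le k\le d).
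\end{equation}

\emph{The matrix $\Sigma_2$.} The function $\frac12F_2(\Sigma)+\tr\Sigma-\log\det\Sigma$ is continuous and has compact sublevel sets in the positive definite cone. Let $\Sigma=\Sigma_2$ minimize it, and let $\mathcal W$ be the set of unit vectors attaining the maximum in $F_2(\Sigma)$. The one-sided derivative in a symmetric direction $\dot\Sigma$ is
\[
\max_{w\in\mathcal W}\ \tr\big[(H_w\Sigma H_w+I-\Sigma^{-1})\dot\Sigma\big].
\]
It is nonnegative for every $\dot\Sigma$. By separation of convex sets, there is a random vector $w\in\mathcal W$ with $\E H_w\Sigma H_w+I=\Sigma^{-1}$. Let $\xi$ be a centered Gaussian vector with covariance $\E ww^T$, and put $Y=\Sigma^{1/2}H_\xi\Sigma^{1/2}$. Then
\[
\E|\xi|^2=1,\qquad \E Y^2=I-\Sigma .
\]
In particular $\Sigma\preceq I$ and $F_2(\Sigma)=\E\tr Y^2\le d$.

It remains to bound the eigenvalues $\lambda_1\le\dots\le\lambda_d$ of $\Sigma$ from below. Suppose that $\lambda_k\le\frac12$. Let $P$ project onto the first $k$ eigenvectors, and put $Z=PY$. Then
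\[
\E ZZ^T\preceq I,\qquad \E Z^TZ\preceq I,\qquad k/2\le\E\|Z\|_F^2\le k.
\]
Write $Z=\sum_ag_aZ_a$ with independent standard Gaussians $g_a$. Wick's formula gives
\[
\E\tr\big[(ZZ^T)^2\big]=\tr\big[(\E ZZ^T)^2\big]+\tr\big[(\E Z^TZ)^2\big]+\sum_{a,b}\tr\big[(Z_aZ_b^T)^2\big]\le3k.
\]
Here the last sum is at most $\sum_{a,b}\|Z_aZ_b^T\|_F^2$, which equals the middle term. Let $q=\lceil k/48\rceil$. Since $Z$ has rank at most $k$, Cauchy--Schwarz gives
\[
\|Z\|_F^2\le\big((q-1)\tr[(ZZ^T)^2]\big)^{1/2}+k\,s_q(Z)^2 .
\]
Taking expectations, we find $k/2\le k/4+k\,\E s_q(Z)^2$. On the other hand $s_q(Z)\le\lambda_k^{1/2}s_q(H_\xi)$, so \eqref{e:sk} yields $\frac14\le C\lambda_k(d/k)^4$.

Thus $\lambda_k\ge c(k/d)^4$, and this is also true when $\lambda_k>\frac12$. Since $d!\ge(d/e)^d$, we obtain $\det\Sigma\ge(ce^{-4})^d$. This proves \eqref{e:two}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:tile}]
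The lattice is obtained by Rogers's argument \cite{Rog}, and the passage from digits to a tile is standard \cite{LW}. We give the details because we need symmetry and rationality. Distances are measured in the norm whose unit ball is $K$.

Call a lattice \emph{separated} if its nonzero vectors have norm at least $1$. By packing, such a lattice has covolume at least $2^{-d}\vol(K)$. For a large integer $q$ the lattice $q\mathbb Z^d$ is separated. It therefore lies, with finite index, in a maximal separated lattice $\Lambda$, and $\Lambda\subset\mathbb Q^d$.

Every $x\in\frac13\Lambda$ is at distance less than $1$ from $\Lambda$. Otherwise $\Lambda\cup(\Lambda+x)\cup(\Lambda-x)$ would be a larger separated lattice. So the covering radius $\varrho$ of $\Lambda$ satisfies $\varrho\le\varrho/3+1$, that is, $\varrho\le\frac32$.

Fix $v\in\Lambda\setminus2\Lambda$. The symmetric set $\Lambda+v/2$ consists of $2^d$ cosets of $2\Lambda$. Negation fixes none of them, because $2x\notin2\Lambda$ for $x\in\Lambda+v/2$. Each coset contains a point of norm at most $2\varrho\le3$. We can thus choose a system of representatives $\mathcal D=-\mathcal D\subset3K$. Put
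\[
T=\Big\{\sum_{n\ge1}2^{-n}a_n:\ a_n\in\mathcal D\Big\}.
\]
This set is compact, $T=-T\subset3K$, and $2T=\mathcal D+T$.

The nonempty closed set $X=T-v/2+\Lambda$ satisfies $2X=X$, because $\mathcal D+2\Lambda=\Lambda+v/2$. So $X$ is invariant under translation by every $2^{-n}\Lambda$, and hence $X=\R^d$. It follows that $\vol(T)\ge2^{-d}\vol(K)$ and, by Baire's theorem, that $T$ has interior points.

For each $n$, the set $T$ is a union of $2^{dn}$ translates of $2^{-n}T$. By comparing volumes, these overlap in null sets. For large $n$ one of them lies in the interior of $T$, so $\partial T$ is covered by the boundaries of the others. Hence $\vol(\partial T)\le(1-2^{-dn})\vol(\partial T)$, and $\partial T$ is null. Finally, divide $T$ and $\mathcal D$ by $3$.
\end{proof}

From now on, $O(\cdot)$ and $o(\cdot)$ may depend on $\M$, $\mu$ and the other fixed data, but they are uniform over points and cells. For a closed manifold $\M$ and $x\in\M$, we use tangential and normal coordinates centered at $x$, and write $\pi_x$ for the tangential one. By compactness, $\M$ coincides in a neighborhood of $x$ of fixed size with the graph of a map $f_x$ satisfying
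\begin{equation}\label{e:taylor}
f_x(u)=\tfrac12H(x)(u,u)+o(|u|^2),\qquad\nabla f_x(u)=O(|u|).
\end{equation}

\begin{lem}\label{l:pca}
Fix $\gamma>0$ and let $r$ be small. Let $U$ be a cell contained in the ball of radius $r/\gamma$ about $x\in\M$, with $\vol(U)\ge\gamma r^d$. Let $u=\pi_xz$, where $z$ has law $\mu$ conditioned on $U$. Then
\[
e(U)\le2\sup_{\conv\pi_xU}|f_x|+O\big(r^{-1}\|\Cov(f_x(u),u)\|+r^3\big).
\]
In particular $e(U)=O(r^2)$.
\end{lem}

\begin{proof}
Write $f=f_x$. The covariance of $z=(u,f(u))$ is
\[
r^2\begin{pmatrix}\Gamma&rG^T\\rG&r^2G'\end{pmatrix},\qquad G=r^{-3}\Cov(f(u),u).
\]
The blocks $\Gamma,G,G'$ are $O(1)$. So is $\Gamma^{-1}$, because $u/r$ has a bounded density. By the spectral gap, the top $d$-dimensional eigenspace is the graph of a linear map $A=O(r)$. Its invariance under the covariance reads $rG+r^2G'A=A(\Gamma+rG^TA)$. Hence $A=rG\Gamma^{-1}+O(r^3)$.

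The principal plane is the graph of $\ell(v)=\E f(u)+A(v-\E u)$. So on $\conv\pi_xU$ the function $|f-\ell|$ obeys the asserted bound, which is $O(r^2)$. This controls $|z-\Paff_Uz|$. A point of $\conv\Paff_U(U)$ therefore has the form $(v,\ell(v))$, with $v$ within $O(r^2)$ of $\conv\pi_xU$. Its distance to $\M$ is at most $|f(v)-\ell(v)|$. Since $\nabla(f-\ell)=O(r)$ in this region, the bound changes only by $O(r^3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Part (iii).} Take $\Sigma=I$ in \eqref{e:kstar}. We have $|H(e_i,e_j)|\le2\kappa_1$ and $\|H_w\|_F\le2\kappa_1\sqrt d$ for unit $w$, so $\kappa_*\le2\kappa_1$.

The bracket in the definition of $\kappa_2$ is at most $30\kappa_2^2$ and at least $\frac2{d+2}\|H_w\|_F^2$. Hence $F_2(I)\le15(d+2)\kappa_2^2\le45d\kappa_2^2$. The values of $H$ span a space of dimension at most $d(d+1)/2$. It has an orthonormal basis in which all but at most one of the $H_l$ are traceless. Therefore
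\[
F_1(I)\le\Big(\frac{d+2}2+\frac{d(d+1)}2-1\Big)30\kappa_2^2\le45d^2\kappa_2^2 ,
\]
and $\kappa_*\le7\kappa_2$. At a point of $\M$ farthest from the origin, some $H_w$ is definite. This persists nearby, so $\bar\kappa>0$ by \eqref{e:inv}.

\smallskip
\emph{Part (i).} We follow the construction of Sec.~\ref{s:assemble}.

\emph{Existence of $K_i$ and $b_i$.} Start from any $\mathcal C^1$ triangulation by copies of the standard simplex. By the transformation rule for $\sigma$, the integrals of $\sigma(H^y)^{d/2}$ over the simplices add up to $\|\sigma\|^{d/2}$, which is positive. By upper semicontinuity, there is on each simplex a continuous function $g$ with $g(y)>\sigma(H^y)$, such that the integrals of $g^{d/2}$ add up to at most $(2\|\sigma\|)^{d/2}$.

For each $y$ there are a symmetric convex body $K$ of volume $1$ and a number $b$ with $h_{H^y}(K)<b<g(y)$. These inequalities persist near $y$. By compactness, a sufficiently fine barycentric subdivision satisfies \eqref{e:bi}. Step 2 then gives
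\begin{gather}
|H^y(v,v)|\le\tau\qquad(y\in\Delta_i,\ v\in\conv T_i),\label{e:flat}\\
\nu:=\sum_i\frac{\vol(\Delta_i)}{\vol(T_i)}\le\sum_i\Big(\frac{72b_i}{\tau}\Big)^{d/2}\vol(\Delta_i)\le\Big(\frac{144\|\sigma\|}\tau\Big)^{d/2}.\notag
\end{gather}
Choose $\tau=145\,(\omega_d/\vol(\M))^{2/d}\|\sigma\|$. Then $\nu<\vol(\M)/\omega_d$, and $\tau\le C\bar\kappa$ by \eqref{e:norms}.

\emph{All pieces.} By Lemma \ref{l:tile}, the pieces of each depth are disjoint and cover $\Delta_i$ up to a null set, and successive depths are nested. We claim that the rescaled pieces $2^j(V-y)$ form a finite family.

Since $p$ and $\mathcal D$ are rational, there is an integer $q$ such that the center $y$ of every tile of depth $j\ge0$ satisfies $2^jy\in q^{-1}\mathbb Z^d$. The interior of $\Delta_i$ is defined by $d+1$ inequalities $\langle n_a,\cdot\rangle>m_a$ with integer coefficients. A rescaled piece is thus cut out of the interior of $T_i$ by inequalities $\langle n_a,\cdot\rangle>t_a$ with $t_a\in q^{-1}\mathbb Z$. As $T_i$ is bounded, only finitely many sets arise. This proves the claim.

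Each of these sets is open and nonempty, and the $\phi_i$ are $\mathcal C^1$ embeddings of compact simplices. So the image of a piece of depth $j$ has diameter $O(2^{-j})$, and contains a geodesic ball whose radius is a fixed multiple of $2^{-j}$. By Lemma \ref{l:pca} there is a constant $A_0$ such that, for large $j$, every piece of depth $j$ satisfies $e(\phi_i(V))\le A_04^{-j}$. Choose $L$ with $A_04^{-L}\le2\tau$.

\emph{Good pieces.} Let $V$ be good, with tile $y+rT_i$ and $r=2^{-j}$. By symmetry and convexity, $y\in\Delta_i$. Put $x=\phi_i(y)$. For $z=\phi_i(y+rv)$ with $v\in T_i$, we have
\[
u=\pi_xz=r\nabla\phi_i(y)v+o(r),\qquad f_x(u)=\tfrac12r^2H^y(v,v)+o(r^2).
\]
By \eqref{e:taylor} and \eqref{e:flat}, $|f_x|\le\frac12\tau r^2+o(r^2)$ on $\conv\pi_x\phi_i(V)$.

If $v$ is uniform on $T_i=-T_i$, then $\Cov(H^y(v,v),v)=0$. The actual law of $v$ is within $\delta$ of the uniform law in total variation. So $\Cov(f_x(u),u)=(O(\delta)+o(1))r^3$, and Lemma \ref{l:pca} gives $e(\phi_i(V))\le(\tau+O(\delta)+o(1))r^2$. Fix $\delta$ small, and then $j_0$ large. Every good piece of depth $j\ge j_0$ then has error at most $2\tau4^{-j}$.

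\emph{The tree.} Along a chain of nested pieces, the depth selected at scale $j$ is the first good depth that is at least $j$, capped at $j+L$. This is nondecreasing in $j$, so the cells are nested. It lies between $j$ and $j+L$, so the tree is dyadic. Every selected piece is good or has depth $j+L$. Hence $\Err_j\le2\tau4^{-j}\le C\bar\kappa4^{-j}$ for $j\ge j_0$.

At depth $j$ there are at most $\nu2^{dj}$ good pieces. Tiles that meet $\Delta_i$ without lying in it are within $O(2^{-j})$ of $\partial\Delta_i$, so there are $O(2^{(d-1)j})$ of them. Let $\psi_j$ equal $\psi_V$ on each piece $V$ of depth $j$. Then $\psi_j\to\psi$ in $L^1$, because the diameters tend to zero. Each remaining bad piece contributes at least a fixed multiple of $2^{-dj}$ to $\|\psi-\psi_j\|_1$. So there are $o(2^{dj})$ bad pieces in all, and each produces at most $2^{dL}$ cells. Thus $N_j\le(\nu+o(1))2^{dj}\le N_j^*$ for large $j$.

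\smallskip
\emph{Part (ii).} For a dyadic tree $N_j$ is comparable to $2^{dj}$, so it suffices to prove the general statement. Put $r=N^{-1/d}$ and $\eps=d_H(\M,S_N)+r^3$. By \eqref{e:norms} it is enough to show that $\liminf\eps/r^2\ge\|\sigma\|/16$. We may assume that $\eps=O(r^2)$.

Let $S'$ be the open $\eps$-neighborhood of one of the $N$ convex sets. It is convex, has diameter $O(r)$, and lies within $2\eps$ of $\M$. The $N$ sets $U=S'\cap\M$ cover $\M$. Fix any $x\in U$ and put $Q(u)=H(x)(u,u)$. By \eqref{e:taylor}, every point $(u,t)\in S'$ satisfies
\[
|t-\tfrac12Q(u)|\le\eta,\qquad\text{where }\eta=2\eps+o(r^2).
\]
Apply this to two points of $S'$ and to their midpoint. We get $|Q(\frac{u-v}2)|\le4\eta$ for $u,v\in\pi_xS'$.

Let $K$ be the closure of $\frac12(\pi_xS'-\pi_xS')$. Polarization gives $h_{H(x)}(K)\le8\eta$. By Brunn--Minkowski, $\vol(K)\ge\vol(\pi_xS')\ge(1-o(1))\vol(U)$. Hence
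\[
\sigma(H(x))\vol(U)^{2/d}\le16\eps+o(r^2)\qquad\text{for every }x\in U.
\]
It follows that $\int_U\sigma^{d/2}\le(16\eps+o(r^2))^{d/2}$. Summing over the $N$ sets gives $\|\sigma\|\le16\eps/r^2+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exp}]
By definition, $\theta(x)$ is invariant under invertible linear changes of variables and under scaling of $f$. The infimum may be restricted to orthonormal bases. To see this, order a basis so that $a_1\le\dots\le a_d$ and apply Gram--Schmidt. The $i$-th new vector is a combination of old vectors of weight at most $a_i$. So every derivative of order at least $2$ and weight less than $1$ still vanishes, and $a$ remains admissible.

\smallskip
\emph{Part (i).} Choose $k\ge3$ with $\theta_k:=\theta+(d+1)/k<\theta'$. Then choose $R>1$ with $(2d)^dR^{\theta_k}\le R^{\theta'}$. Let $b=\max_{2\le l\le k}\sup_\Omega\|\nabla^lf\|$, where the norms are operator norms of multilinear maps. Say that an open convex set $U\subset\Omega$ has \emph{generation $n$} if, for some invertible $A$,
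\begin{equation}\label{e:gen}
\diam(A^{-1}U)\le1/R,\qquad\|\nabla^lf(y)\circ A\|\le bR^{-n}\quad(y\in U,\ 2\le l\le k).
\end{equation}
Here $A$ acts on all $l$ arguments. A fine grid cuts $\Omega$ into sets of generation $0$. We claim that, up to a null set, a set of generation $n$ splits into at most $R^{\theta'}$ sets of generation $n+1$.

On $V=A^{-1}U$ put $g(y)=R^nf(Ay)/b$, so that $\|\nabla^lg\|\le1$ for $2\le l\le k$. Fix $y_0\in V$. Choose an orthonormal basis and weights admissible for $g$ at $y_0$, with $\sum a_i\le\theta+1/k$. Replace each $a_i$ by $\min(1,\max(a_i,1/k))$. The weights remain admissible, and now $\sum a_i\le\theta_k$. For $y\in V$ and $2\le|\beta|\le k$ we have
\[
R^{-\langle a,\beta\rangle}|\partial^\beta g(y)|\le1/R .
\]
This is clear if $\langle a,\beta\rangle\ge1$. Otherwise $|\beta|<k$ and $\partial^\beta g(y_0)=0$, so $|\partial^\beta g(y)|\le|y-y_0|\le1/R$.

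Thus $S=d^{-1/2}\diag(R^{-a_i})$ satisfies $\|\nabla^lg\circ S\|\le1/R$ on $V$, for $2\le l\le k$. The set $V$ lies in a cube of side $1/R$ parallel to the basis. Cut this cube along a grid with sides $R^{-1-a_i}/d$. This splits $V$ into at most $\prod_i\lceil dR^{a_i}\rceil\le(2d)^dR^{\theta_k}$ convex sets. Their images under $A$ satisfy \eqref{e:gen} with $n+1$ and $AS$ in place of $n$ and $A$. The claim follows.

We obtain nested partitions, of which the $n$-th has at most $A_0R^{n\theta'}$ members, for some constant $A_0$. By \eqref{e:gen} and Taylor's formula, on each member $U$ the map $f$ is within $\eps=bR^{-n}$ of an affine map $\ell$.

Let $\Paff$ be the principal projection of the cell over $U$. Its root mean square error is at most $\eps$. So the affine map $y\mapsto(y,\ell(y))-\Paff(y,\ell(y))$ has root mean square $O(\eps)$ for the uniform measure on $U$. By John's theorem, the supremum of an affine map on a convex set is at most a constant depending on $d$ times its root mean square. Hence $|z-\Paff z|=O(\eps)$ on the cell. The projected cell lies within $O(\eps)$ of the graph of $\ell$ over $U$, and so does its convex hull, because that graph is convex. That graph is in turn within $\eps$ of $\M$. So the cell has error $e=O(\eps)$.

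At scale $j$, use the last partition with $A_0R^{n\theta'}\le2^{dj}$, or a single cell if there is none. This proves (i).

\smallskip
\emph{Part (ii).} Choose $\theta''$ and $x_0$ with $\theta'<\theta''<\theta(x_0)$. Consider the pairs consisting of an orthonormal basis and a weight $a\ge0$ with $\sum a_i\le\theta''$. They form a compact set, and none is admissible at $x_0$. Failure of admissibility because of a given $\beta$ is an open condition on the point, the basis and the weight. So there are $k$, $\eta>0$ and a convex neighborhood $W$ of $x_0$ in $\Omega$, of diameter at most $1$, with the following property. For every such pair and every $x\in W$, some $\beta$ satisfies
\begin{equation}\label{e:witness}
2\le|\beta|\le k,\qquad\langle a,\beta\rangle\le1-\eta,\qquad|\partial^\beta f(x)|\ge\eta .
\end{equation}
Enlarge $k$ so that $\theta'+d/k<\theta''$.

Suppose that $d_H(\M,S)<\eps:=N^{-1/\theta'}$. Take the $\eps$-neighborhoods of the $N$ convex sets, project them to $\R^d$, and intersect with $W$. The resulting convex sets cover $W$, so one of them, $U$, has volume at least $\vol(W)/N$. A point $(y,t)$ of the corresponding neighborhood with $y\in\Omega$ satisfies $|t-f(y)|=O(\eps)$. By convexity,
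\begin{equation}\label{e:mid}
\big|f(y)+f(y')-2f\big(\tfrac{y+y'}2\big)\big|=O(\eps)\qquad(y,y'\in U).
\end{equation}

By John's theorem, $U$ contains a rectangular box of comparable volume. Shrink it about its center $x$ by the factor $\eps^{1/k}$, and write the resulting half-sides as $\eps^{a_i}$. Then $a_i\ge1/k$, and $\sum a_i\le\theta'+d/k+o(1)\le\theta''$ for large $N$. On this box $f$ differs by $O(\eps)$ from its Taylor polynomial of degree $k$ at $x$. So that polynomial also satisfies \eqref{e:mid} on the box.

Rescale the box to $[-1,1]^d$. The supremum over this cube of the left side of \eqref{e:mid} is a norm on the polynomials of degree at most $k$ modulo affine maps. By equivalence of norms,
\[
\eps^{\langle a,\beta\rangle}|\partial^\beta f(x)|=O(\eps)\qquad(2\le|\beta|\le k).
\]
For large $N$ this contradicts \eqref{e:witness}.

\smallskip
\emph{Part (iii).} The second fundamental form at $(x,f(x))$ differs from $H=\nabla^2f(x)$ by invertible linear maps of the source and of the target. So $\kappa_*$ vanishes for both or for neither.

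Suppose that $\kappa_*(H)>0$, and let $a$ be admissible for a basis $(v_i)$. Let $A_t$ have columns $t^{a_i}v_i$. Then $H\circ A_t=O(t)$ as $t\downarrow0$. By \eqref{e:inv}, $t^{2\sum a_i/d}=O(t)$, so $\sum a_i\ge d/2$.

Suppose instead that $\kappa_*(H)=0$. Diagonalize a minimizing sequence in \eqref{e:kstar}, normalized to have determinant $1$. We obtain orthonormal bases $(v_i^n)$ and numbers $\lambda_i^n>0$ with $\prod_i\lambda_i^n=1$, such that $\lambda_i^n\lambda_j^nH(v_i^n,v_j^n)\to0$ for all $i,j$. A limiting basis $(v_i)$ then satisfies $\prod_i|H(v_i,v_{\pi(i)})|=0$ for every permutation $\pi$.

By the Frobenius--K\"onig theorem, there are index sets $I,J$ with $|I|+|J|=d+1$ and $H(v_i,v_j)=0$ on $I\times J$. Put
\[
a_i=\tfrac23-\tfrac16\big(\mathbf 1_I(i)+\mathbf 1_J(i)\big).
\]
If $H(v_i,v_j)\ne0$, then neither $(i,j)$ nor $(j,i)$ lies in $I\times J$, so $a_i+a_j\ge1$. Every $a_i$ is at least $\frac13$, which takes care of $|\beta|\ge3$. So $a$ is admissible, and $\theta(x)\le\sum a_i=d/2-1/6$.
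\end{proof}

\end{document}
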